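# Removing the Imputation Floor in RCT-Based CATE Estimation Under Covariate Mismatch via Residual Smearing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of conditional average treatment effects in a randomized trial that borrows from an observational study with additional covariates. The risk bound for MR-OSCAR (Pal, Huling and Asiaee, 2026) contains an imputation term $L^2r_{\rm im}^2$ that does not decrease with either sample size. The later bound for CALM has a similar floor. We propose RS-OSCAR, which averages outcome and calibration models over observational residuals. Its expected risk is bounded by the minimum of a trial-only bound and a borrowing bound, where the earlier results give their sum. The floor is replaced by a term that is never larger and tends to zero for every fixed distribution. A matching lower bound gives the order of the cost of imputation. For Gaussian imputation models with arbitrary Lipschitz outcome shifts in the $d$ missing covariates, we determine the minimax rate from exact imputation up to constant noise. At a fixed noise level, with a sufficiently large observational study, the minimax risk is asymptotic to

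$$
\Big(\frac{\sigma_1^2}{\pi_1}+\frac{\sigma_{-1}^2}{\pi_{-1}}\Big)\frac{(\log n)^d}{n\,d!\prod_{j=1}^d\operatorname{arcosh}(1/R_j^2)} .
$$

Here $n$ is the trial size, $\pi_a$ and $\sigma_a^2$ are the allocation and variance bound of arm $a$, and $R_j^2$ are the squared canonical correlations of the imputation model.

## 1 Introduction

Individualized treatment decisions depend on conditional average treatment effects (CATEs). A randomized controlled trial (RCT) identifies these effects but is usually too small to estimate them precisely. An observational study (OS) is larger but may be confounded. R-OSCAR (Asiaee et al., 2023) combines the two by fitting outcome models in the OS and calibrating them in the trial. Jung and Yang (2026) give a prediction-powered alternative.

Borrowing becomes harder when the OS records covariates that the trial lacks. Pal, Huling and Asiaee (2026), henceforth PHA, propose MR-OSCAR, which replaces these covariates by a regression prediction. Their main theorem charges $L^2r_{\rm im}^2$ for this step, where $L$ is a Lipschitz constant and $r_{\rm im}^2$ is the best attainable imputation risk. CALM (Asiaee and Pal, 2026a) uses aligned embeddings instead, and B-CALM (Asiaee and Pal, 2026b) is a Bayesian counterpart. The bound for CALM replaces the imputation term by alignment and sufficiency errors, which also persist in large samples.

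Related problems arise in prediction. Chang et al. (2024) treat feature mismatch in linear regression. Coston et al. (2020) and Kwon and Ham (2026) regress a fitted model on the available covariates. Their rates depend on the complexity of this marginalized regression, which PHA do not restrict. Josse et al. (2019) show that plugging in a conditional mean can be inconsistent, whereas averaging over the true conditional law is consistent. Carroll et al. (2009) show that prediction under measurement error can be much faster than deconvolution, and Dang et al. (2026) obtain minimax rates for linear prediction from noisy covariates.

This paper improves the main theorem of PHA in three ways. First, for general function classes, we replace the floor by a vanishing term and the sum of errors by a minimum (Theorem 2). Second, we show that the cost of imputation is determined by how the residual distribution varies with the shared covariates (Theorem 3). Third, in Gaussian imputation models we obtain the minimax rate and the exact minimax constant (Theorem 4). There, imputation noise makes the trial's estimation problem easier over the same range in which the floor makes the earlier bound worse.

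Our estimator uses established tools. Averaging a nonlinear function over fitted residuals is Duan's (1983) smearing, also used in stochastic optimization by Kannan et al. (2020). Local empirical laws are studied by Dombry et al. (2023) and, for residuals, by Freitas et al. (2026). Ridge regression on conditionally averaged features appears in Singh et al. (2019). We combine candidates by Q-aggregation (Lecué and Rigollet, 2014), applied to CATEs by Lan and Syrgkanis (2023). Golubev et al. (1996) derived exact constants for analytic functions in Gaussian noise, and Polyanskiy and Wu (2021) used Gaussian kernel spectra for empirical Bayes lower bounds.

Section 2 describes the setting and estimators. Section 3 states the bounds, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

## 2 Methods for data borrowing under covariate mismatch

### 2.1 Setup and causal assumptions

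Write $X=(U,Z,V)$ for the trial-only, shared and OS-only covariates. The trial supplies $n=n^r\ge2$ i.i.d. copies of $(X^r,A,Y)$, where $X^r=(U,Z)$ and $A\in\{-1,1\}$. Independently, the OS supplies $n^o\ge2$ i.i.d. copies of $(Z,V,A,Y)$. Superscripts $r$ and $o$ indicate the source. Let

$$
\mu_a^r(x)=\mathbb E^r[Y(a)\mid X=x],\qquad \mu_a^o(z,v)=\mathbb E^o[Y\mid Z=z,V=v,A=a].
$$

The target is $\tau^r(x^r)=\mathbb E^r[Y(1)-Y(-1)\mid X^r=x^r]$. The loss is $\Delta_2^2(f,\tau^r)=\|f-\tau^r\|_r^2$, where $\|\cdot\|_r$ is the $L^2(P^r)$ norm.

**Assumption 1 (Validity of the trial).** In the trial, $Y=Y(A)$ and $(Y(1),Y(-1))\perp A\mid X^r$. The propensities $\pi_a(X^r)$ are known and at least $\rho>0$.

**Assumption 2 (Transportability of the missing block).** One Markov kernel $K(dv\mid z)$ gives both the law of $V$ given $(U,Z)$ in the trial and the law of $V$ given $Z$ in the OS.

Writing $KF(x^r)=\int F(x^r,v)K(dv\mid z)$, we have $\tau^r=K(\mu_1^r-\mu_{-1}^r)$. For any augmentation $m$, the pseudo-outcome

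$$
\psi=A\{Y-m(X^r)\}/\pi_A(X^r)
$$

satisfies $\mathbb E^r[\psi\mid X^r]=\tau^r(X^r)$. We allow any $m$ computed from the OS with $|m|\le1$.

#### 2.1.1 Baseline methods

MR-OSCAR fits an imputation map $\hat g$ and evaluates $\hat\mu_a^o$ at $(z,\hat g(z))$. It then fits arm-specific discrepancies and a final CATE correction in the trial.

This estimator can be inconsistent even with exact OS fits and no outcome shift. Let $Z$ be uniform on $[0,2\pi]$ and $V=Z+\varepsilon$, with independent standard normal $\varepsilon$. Take arm means $\cos v$ and $0$ in both sources, so that $\tau^r(z)=e^{-1/2}\cos z$. With affine calibration classes, MR-OSCAR returns $\cos z$ plus an affine function. Since $\cos z$ is orthogonal to affine functions on this interval, its risk is always at least $(1-e^{-1/2})^2/2$.

#### 2.1.2 Proposed method: RS-OSCAR

**Imputation.** Fit $\hat\mu_a^o$ and $\hat g$ on $\lfloor n^o/2\rfloor$ OS units, and call the remaining units donors. Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ of the range of $Z$ that generate its Borel sets, with $\Pi_1$ consisting of one cell. If $z$ lies in $B\in\Pi_\ell$ and $B$ contains $k_B\ge1$ donors, set

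$$
\hat K_\ell F(x^r)=\frac1{k_B}\sum_{\text{donors }j:\,Z_j\in B}F\big(x^r,\ \hat g(z)+V_j-\hat g(Z_j)\big). \tag{1}
$$

Let $\hat K_0F(x^r)=F(x^r,\hat g(z))$, and use this value in (1) when $k_B=0$.

**Calibration.** Given pairs $(x_i,R_i)_{i\le k}$ and a query point $x_{k+1}=x$, we predict

$$
\hat h(x)=\sum_{i\le k}H_{k+1,i}R_i, \tag{2}
$$

where the matrix $H$ is computed from $x_1,\dots,x_{k+1}$. For *projection on a linear space $E$*, it is the orthogonal projector onto $\{(f(x_i))_{i\le k+1}:f\in E\}$. For *ridge regression on a feature map*, it is $G(G+I)^{-1}$, with $G$ the Gram matrix. This is the predictor of Vovk (2001) and Azoury and Warmuth (2001).

**Aggregation.** Let $\mathcal E_{\mathcal D}$ be a finite family of linear spaces of functions of $x^r$, used to model the CATE. Let $\mathcal E_{\mathcal S}$ be such a family for functions of $(x^r,v)$, used to model the shift in the treatment contrast. Split the trial in half, and build three groups of candidates on the first half:

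1. For each $E\in\mathcal E_{\mathcal D}$, the projection of $\psi$ on $E$.
2. For each $0\le\ell\le n^o$ and $E\in\mathcal E_{\mathcal S}$, the offset $\hat o_\ell=\hat K_\ell(\hat\mu_1^o-\hat\mu_{-1}^o)$ plus the projection of $\psi-\hat o_\ell(X^r)$ on $\hat K_\ell E$.
3. A fixed number of external estimators, such as MR-OSCAR and CALM.

Clip all candidates to $[-2,2]$. Give each group prior mass $1/3$, spread uniformly in groups 1 and 3 and proportionally to $1/\{(\ell+1)(\ell+2)\}$ in group 2. The residual-smearing estimator $\hat\tau_{\rm RS}$ is their Q-aggregate on the second half, with response $\psi$.

#### 2.1.3 Example: kernel calibration

A closed-form version uses one index $\ell$, a Hilbert-valued feature map $\Phi(x^r,v)$ and the whole trial. Within arm $a$, compute the ridge regression $\hat h_a$ of $Y-\hat K_\ell\hat\mu_a^o(X^r)$ on the features $\hat K_\ell\Phi(X^r)$. Set

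$$
\hat\tau_\Phi=\sum_{a}a\,(\hat K_\ell\hat\mu_a^o+\hat h_a). \tag{3}
$$

## 3 Theory

### 3.1 Function classes, complexity measures, and residual structure

Fix a reference imputation map $g$, such as the oracle map of PHA. Put $\varepsilon=V-g(Z)$ and $r_{\rm im}^2=\mathbb E^r\|\varepsilon\|^2$.

**Assumption 3 (Outcome shift).** We have $\mu_a^r=\mu_a^o+\delta_a$ with $\delta_a\in\mathcal D_a$. The class $\mathcal S$ contains $\delta_1-\delta_{-1}$; one may take $\mathcal S=\mathcal D_1-\mathcal D_{-1}$.

**Assumption 4 (Lipschitz dependence on the missing block).** The functions $\delta_a$ and $\hat\mu_a^o$ are $L$-Lipschitz in $v\in\mathbb R^{p_v}$.

**Assumption 5 (Boundedness and overlap).** Outcomes, potential outcomes, $\mu_a^o$ and $\hat\mu_a^o$ take values in $[-1,1]$. Also $\mathbb E^o\|\varepsilon\|^2<\infty$ and $dP^r_Z/dP^o_Z\le\kappa$.

Functions given on a closed convex range of $V$ are extended by projecting $v$ onto that range. PHA use Lipschitz fits in Step 4 of their proof. They do not list Assumption 5, but conditions of this kind are needed for their concentration step and for carrying OS errors over to the trial. We place no model on the residual distribution.

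The OS estimation errors are

$$
e_\mu^2=\sum_a\mathbb E\|\hat\mu_a^o-\mu_a^o\|_r^2,\qquad e_g^2=\mathbb E\|\hat g-g\|_{L^2(P^o)}^2 .
$$

For the trial we use the complexity

$$
\mathfrak c_n(\mathcal H)=\inf\Big\{\epsilon^2+\frac{1+D+\log N}{n}\Big\}.
$$

The infimum is over families of $N$ linear spaces of dimension at most $D$ whose union approximates every member of $\mathcal H$ within $\epsilon$ in supremum norm. For $k$-sparse linear functions of $p$ variables, $\mathfrak c_n\lesssim k\log(ep/k)/n$. For a $\beta$-Hölder ball on a cube, piecewise polynomials give $\mathfrak c_n\lesssim n^{-2\beta/(2\beta+p)}$. These recover the rates in both examples of PHA. Taking sums of spaces gives

$$
\mathfrak c_n(\mathcal D_1-\mathcal D_{-1})\le2\mathfrak c_n(\mathcal D_1)+2\mathfrak c_n(\mathcal D_{-1}).
$$

Let $\mathcal D$ be the CATE class, with approximation error $\Delta_2^2(\mathcal D,\tau^r)=\inf_{f\in\mathcal D}\|f-\tau^r\|_r^2$. Choose $\mathcal E_{\mathcal D}$ and $\mathcal E_{\mathcal S}$ to attain $\mathfrak c_n(\mathcal D)$ and $\mathfrak c_n(\mathcal S)$ within a factor of two.

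Let $\nu_z$ be the law of $\varepsilon$ given $Z=z$, and $\nu_B$ its OS law given $Z\in B$. Write $B_\ell(z)$ for the cell of $\Pi_\ell$ containing $z$, and $W_1$ for the 1-Wasserstein distance. Ignoring null cells, define

$$
w_\ell^2=\mathbb E^rW_1^2(\nu_Z,\nu_{B_\ell(Z)}),\qquad q_\ell=\sum_{B\in\Pi_\ell}\frac{P^r(B)}{P^o(B)}\,\mathbb E^o[\|\varepsilon\|^2\mid Z\in B].
$$

Set $\iota_0=r_{\rm im}^2$ and $\iota_\ell=w_\ell^2+q_\ell/n^o$ for $\ell\ge1$. Our imputation term is

$$
\mathfrak I=\min_{0\le\ell\le n^o}\Big\{L^2\iota_\ell+\frac{\log(\ell+1)}n\Big\}. \tag{4}
$$

Unless stated otherwise, our constants depend only on $\rho$, $\kappa$ and the number of external estimators.

### 3.2 Baseline risk bound for MR-OSCAR

We recall the benchmark for comparison only. Let $\mathcal M_a$ and $\mathcal G$ be the OS outcome and imputation classes. PHA assume that every fit over a class $\mathcal H$ has expected squared error of order $\mathfrak R^2(\mathcal H)$, its squared Rademacher complexity.

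**Theorem 1 (PHA, Theorem 2).** *Under their assumptions, with probability at least $1-\gamma$, the risk of MR-OSCAR is at most*

$$
\Delta_2^2(\mathcal D,\tau^r)+C\Big[\mathfrak R_n^2(\mathcal D)+L^2r_{\rm im}^2+\sum_a\{\mathfrak R_n^2(\mathcal D_a)+\mathfrak R_{n^o}^2(\mathcal M_a)\}+\mathfrak R_{n^o}^2(\mathcal G)+\frac{\log(1/\gamma)}n\Big]. \tag{5}
$$

Theorem 1 of Asiaee and Pal (2026a) has the same additive form, with $\epsilon_{\rm suff}^2+(L_\mu+L_\delta)^2r_\phi^2$ in place of the imputation terms. Suppose $(Z,V)$ has the same law in both sources. Their definitions then supply a function of $X^r$ within $L^2$ distance $\epsilon_{\rm suff}+L_\mu r_\phi$ of $\mu_a^o$. Their term is therefore at least $\frac12\mathbb E^r\operatorname{Var}\{\mu_a^o(Z,V)\mid X^r\}$ for every embedding.

### 3.3 Error bounds for RS-OSCAR and the cost of imputation

**Theorem 2 (Risk bound for RS-OSCAR).** *Under Assumptions 1–5, there is a random variable $\Xi$, determined by the OS and the first half of the trial, such that for each $\gamma\in(0,1)$,*

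$$
\Delta_2^2(\hat\tau_{\rm RS},\tau^r)\le\Xi+C\log(1/\gamma)/n
$$

*with probability at least $1-\gamma$. It has the following properties.*

*(a) For every $\alpha\in(0,1]$, both $\mathbb E\,\Xi$ and $\mathbb E\Delta_2^2(\hat\tau_{\rm RS},\tau^r)$ are at most*

$$
\min\Big\{(1+\alpha)\Delta_2^2(\mathcal D,\tau^r)+\frac C\alpha\mathfrak c_n(\mathcal D),\quad C\big[\mathfrak I+\mathfrak c_n(\mathcal S)+e_\mu^2+L^2e_g^2\big]\Big\}. \tag{6}
$$

*(b) For every external estimator $\tilde\tau$, we have $\Xi\le\Delta_2^2(\tilde\tau,\tau^r)+C/n$.*

The first branch of (6) is a trial-only bound of a familiar kind (Foster and Syrgkanis, 2023). It rules out negative transfer in rate. The second branch carries the main improvement. It involves neither the approximation error nor the complexity of $\mathcal D$, and the trial pays only for the contrast of the two shifts. Part (b) preserves any guarantee for MR-OSCAR or CALM run on half the trial, with leading constant one. This also covers classes for which $\mathfrak c_n$ exceeds the rate assumed in (5).

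The second branch rests on the following estimate. We apply it only to the true shift plus the fitted OS model, so no uniform convergence over Lipschitz functions is needed and $p_v$ does not enter the constant.

**Proposition 1 (Smearing error).** *Let $F(x^r,v)$ take values in a separable Hilbert space and be $L_F$-Lipschitz in $v$. It may depend on the OS units that are not donors. Under Assumptions 2 and 5, for every $\ell\ge0$,*

$$
\mathbb E\|\hat K_\ell F-KF\|_r^2\le CL_F^2(\iota_\ell+e_g^2).
$$

**Corollary 1 (Removal of the floor).** *We always have $\mathfrak I\le L^2r_{\rm im}^2$. For every fixed distribution, $\mathfrak I\to0$ as $n,n^o\to\infty$. If $\varepsilon\perp Z$, then*

$$
\mathbb E\Delta_2^2(\hat\tau_{\rm RS},\tau^r)\le C\Big[\frac{L^2r_{\rm im}^2}{n^o}+\mathfrak c_n(\mathcal S)+e_\mu^2+L^2e_g^2\Big].
$$

Thus the floor is divided by $n^o$ in any location model, including the linear-Gaussian imputation model of PHA. In the example of Section 2.1.1, the risk becomes $O(1/n+1/n^o)$.

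The dependence on $w_\ell$ and $q_\ell$ cannot be improved in general, even if the outcome models and $g$ are known. To state this, let $Z$ be uniform on $[0,1]$ in both sources, let $V$ be scalar, and let $\Pi_\ell$ consist of $J_\ell=2^{\ell-1}$ equal intervals.

**Theorem 3 (Minimax cost of imputation).** *Let $n\le n^o$, $0<Lr\le1$ and $r\ge\omega_1\ge\omega_2\ge\dots\ge0$. Consider all such laws satisfying Assumptions 1, 2 and 5 with*

$$
g=0,\qquad \mu_1^r=\mu_1^o=L\min(|v|,r),\qquad\mu_{-1}^r=\mu_{-1}^o=0,
$$

*and with $r_{\rm im}\le r$ and $w_\ell\le\omega_\ell$ for all $\ell\ge1$. Up to universal constants,*

$$
\inf_{\hat\tau}\sup\ \mathbb E\Delta_2^2(\hat\tau,\tau^r)\asymp L^2\min_{\ell\ge1}\Big\{\omega_\ell^2+\frac{r^2J_\ell}{n^o}\Big\}.
$$

Taking $\omega_\ell\equiv r$ recovers $L^2r^2$, so the convergence in Corollary 1 cannot be uniform. The floor is the worst case, attained when the residual law varies at arbitrarily fine scales. Taking $\omega_\ell=rJ_\ell^{-\beta}$ gives $L^2r^2(n^o)^{-2\beta/(2\beta+1)}$.

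### 3.4 Specialization of risk bounds to Gaussian imputation models

Averaging over $V$ can also reduce the complexity that the trial must pay for. We first state this for an arbitrary kernel $K$.

Let $\Phi$ be bounded, put $\Psi=K\Phi$, and suppose $\|\Psi(X^r)\|^2\le\eta$ almost surely. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E^r[\Psi\otimes\Psi]$, and set

$$
\mathfrak d_n=\min_{D\ge0}\Big\{D+4n\sum_{i>D}\lambda_i\Big\}.
$$

Suppose $\operatorname{Var}^r(Y\mid X^r,A=a)\le\sigma_a^2\le1$, and write $\sigma_\tau^2=\sum_a\sigma_a^2/\inf_x\pi_a(x)$.

**Proposition 2 (Calibration with marginalized features).** *Under Assumptions 1–5, let $f_a=\langle\beta_a,\Phi\rangle$ for any fixed $\beta_a$. If $\Phi$, $f_1$ and $f_{-1}$ are $L_\Phi$-Lipschitz in $v$, with $L_\Phi\ge L$, then*

$$
\mathbb E\Delta_2^2(\hat\tau_\Phi,\tau^r)\le(\sigma_\tau^2+C\eta)\frac{\mathfrak d_n}n+C\sum_a\Big\{\|K(\delta_a-f_a)\|_r^2+\frac{\|\beta_a\|^2}n\Big\}+C(1+\eta)\{e_\mu^2+L_\Phi^2(\iota_\ell+e_g^2)\}.
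$$

Now fix $d=p_v$, positive definite matrices $\Omega$ and $\Gamma$, constant propensities, $L>0$ and $\sigma_a\in(0,1]$. Constants may depend on these quantities in what follows. For $s\in[0,1]$, let $\mathcal P_s$ consist of the laws satisfying our assumptions and variance bounds such that:

- $g(Z)\sim N(0,\Omega)$ in the trial;
- $\varepsilon\sim N(0,s^2\Gamma)$, independently of $Z$;
- each $\delta_a$ is an arbitrary $L$-Lipschitz function of $v$, bounded by $2$.

Here $r_{\rm im}^2=s^2\operatorname{tr}\Gamma$, and $s$ may depend on $n$. The squared canonical correlations between $V$ and $g(Z)$ satisfy $1/R_j^2=1+s^2\operatorname{eig}_j(\Omega^{-1}\Gamma)$. Define

$$
s_0=\max\{s,n^{-1/(d+2)}\},\qquad T=ns_0^{d+2},\qquad\Lambda=\log(eT),\qquad\mathfrak r_n=\frac{\Lambda^d}{ns_0^d}.
$$

When $s=s_0$, also define

$$
\mathfrak r_n^*=\frac{\sigma_\tau^2\,(\log T)^d}{n\,d!\prod_{j=1}^d\operatorname{arcosh}(1/R_j^2)} .
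$$

Finally, collect the OS errors in $\mathcal O_n=e_\mu^2+\log^{d+2}(en)\,(e_g^2+s^2/n^o)$.

**Theorem 4 (Minimax risk under Gaussian imputation).** *There are constants $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and $s\in[0,1]$.*

*(a) For $\ell=1$ and a feature map depending only on $(d,n,s)$, every law in $\mathcal P_s$ satisfies $\mathbb E\Delta_2^2(\hat\tau_\Phi,\tau^r)\le C(\mathfrak r_n+\mathcal O_n)$. If $s=s_0$, then*

$$
\mathbb E\Delta_2^2(\hat\tau_\Phi,\tau^r)\le\mathfrak r_n^*+C\Lambda^{-1/9}\mathfrak r_n+C\mathcal O_n .
$$

*(b) Fix any admissible covariate laws and $g$, let $\mu_a^o=0$, and reveal all of these to the estimator. Over this part of $\mathcal P_s$, the minimax risk is at least $c\,\mathfrak r_n$. If $s=s_0$, it is also at least $\mathfrak r_n^*-C\Lambda^{-1/9}\mathfrak r_n$.*

Suppose the OS is large enough that $\mathcal O_n=o(\mathfrak r_n)$ uniformly over the outcome and imputation classes considered. There are then two regimes.

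- For $s\le n^{-1/(d+2)}$, the minimax rate is the usual Lipschitz rate $n^{-2/(d+2)}$.
- When $ns^{d+2}\to\infty$, the minimax risk is $(1+o(1))\mathfrak r_n^*$. Its order falls to $(\log n)^d/n$ at constant $s$. The floor in (5) exceeds it by a diverging factor of order $T/\Lambda^d$.

Every fixed nonsingular Gaussian model can be written with $s=1$. The feature map then depends only on $d$ and $n$, so one procedure attains the exact constant without knowing $\Omega$, $\Gamma$, $L$ or $\sigma_a$. For example, if $e_\mu^2+e_g^2\lesssim k\log p/n^o$, it suffices that $n^o\gg nk\log p\,(\log n)^2$.

## 4 Discussion

Large imputation error need not prevent accurate borrowing. The relevant quantity is how well the OS can learn the distribution of the imputation residuals. Once that distribution is learned, averaging over it can simplify the trial's calibration problem. This does not make a noisy proxy more useful for treatment decisions: as $s$ increases, the marginal CATE becomes smoother and carries less individual information.

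The results have several limits. Theorem 2 controls $\Xi$ in expectation, as the rate assumption of PHA does for each fit; we do not claim exponential tails for $\Xi$. Theorem 4 concerns fixed $p_v$ and shifts that depend only on $V$. The general estimator may have exponentially many candidates, although the kernel version (3) has a closed form. We have not evaluated either estimator numerically.

# Supplementary Material

## Auxiliary lemmas

The first lemma uses the exchangeability argument of Forster and Warmuth (2002); see also Mourtada and Rosasco (2022).

**Lemma 1.** *Let $(X_i,R_i)_{i\le k+1}$ be i.i.d., with regression function $|h|\le4$ and conditional variance at most $\sigma^2$. Put $\mathbf h=(h(X_i))_{i\le k+1}$. For either version of (2), write $\hat h-h=\mathsf b+\mathsf v$, where $\mathsf v=\sum_{i\le k}H_{k+1,i}\{R_i-h(X_i)\}$. Given the design, $\mathsf b$ is deterministic and $\mathsf v$ is centered. In $L^2(P_X)$, for every $\alpha>0$,*

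$$
\mathbb E\|\mathsf v\|^2\le\frac{\sigma^2\,\mathbb E\operatorname{tr}H}{k+1},\qquad
\mathbb E\|\mathsf b\|^2\le\frac{(1+\alpha)\,\mathbb E\|(I-H)\mathbf h\|^2+16(1+\alpha^{-1})\,\mathbb E\sum_iH_{ii}^2}{k+1}.
$$

*Proof.* The matrix $H$ is symmetric, satisfies $0\preceq H\preceq I$, and is equivariant under permutations of the points. The conditional second moment of $\mathsf v(X_{k+1})$ is at most $\sigma^2(H^2)_{k+1,k+1}\le\sigma^2H_{k+1,k+1}$. Also

$$
\mathsf b(X_{k+1})=-\{(I-H)\mathbf h\}_{k+1}-H_{k+1,k+1}h(X_{k+1}).
$$

Square, apply Young's inequality, and average over the index by exchangeability. ∎

For projection on a space $E$ of dimension at most $D$, we have $\sum_iH_{ii}^2\le\operatorname{tr}H\le D$. Moreover, $\|(I-H)\mathbf h\|^2\le\sum_i(h-f)^2(X_i)$ for every $f\in E$. Hence

$$
\mathbb E\|\hat h-h\|^2\le(1+\alpha)\inf_{f\in E}\|h-f\|^2+\{\sigma^2+16(1+\alpha^{-1})\}\frac D{k+1}. \tag{7}
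$$

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, and abbreviate $\phi_{t^2I}$ to $\varphi_t$. For $W\sim N(0,\Omega)$, define $\mathcal A_\Sigma:L^2(\mathbb R^d)\to L^2(P_W)$ by $\mathcal A_\Sigma u=u*\phi_\Sigma$. Then $\mathcal A_\Sigma^*\mathcal A_\Sigma$ is the second-moment operator of the feature $\phi_\Sigma(W-\cdot)$.

**Lemma 2.** *Suppose all eigenvalues of $\Sigma$ are of order $t^2$, with $0<t\le1$. Put $\theta_j=\operatorname{arcosh}\{1+\operatorname{eig}_j(\Omega^{-1}\Sigma)\}\asymp t$. The squared singular values of $\mathcal A_\Sigma$ are $a_\Sigma e^{-\theta\cdot m}$ for $m\in\mathbb N_0^d$, where $a_\Sigma\asymp1$. For $x\ge0$,*

$$
\frac{x^d}{d!\prod_j\theta_j}\le\#\{m:\theta\cdot m\le x\}\le\frac{(x+\sum_j\theta_j)^d}{d!\prod_j\theta_j},\qquad
\sum_{\theta\cdot m>x}a_\Sigma e^{-\theta\cdot m}\le Ct^{-d}(1+x)^{d-1}e^{-x}.
$$

*Proof.* The operator $\mathcal A_\Sigma\mathcal A_\Sigma^*$ has kernel

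$$
\|\phi_\Sigma\|_2^2\exp\{-(w-w')^\top\Sigma^{-1}(w-w')/4\}.
$$

On $L^2(N(0,1))$, the kernel $e^{-(w-w')^2/(4y)}$ has eigenvalues $(1-e^{-\theta})e^{-\theta m}$ for $m\ge0$, where $\cosh\theta=1+y$. This is Mehler's formula in the form given by Rasmussen and Williams (2006, §4.3.1). Simultaneously diagonalizing $\Omega$ and $\Sigma$ gives the stated spectrum, with $a_\Sigma=\|\phi_\Sigma\|_2^2\prod_j(1-e^{-\theta_j})\asymp1$.

The cubes $m+[0,1)^d$ with $\theta\cdot m\le x$ cover the simplex $\{y\ge0:\theta\cdot y\le x\}$. They lie in the simplex with $x+\sum_j\theta_j$ in place of $x$. Comparing volumes gives the count.

For independent standard exponentials $E_j$, the tail sum equals $\|\phi_\Sigma\|_2^2\,P(\sum_j\theta_j\lfloor E_j/\theta_j\rfloor>x)$. This probability is at most $P(\sum_jE_j>x)\le(1+x)^{d-1}e^{-x}$. ∎

## Proofs of the propositions and theorems

### Proof of Proposition 1

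Condition on the OS units that are not donors. Let $\tilde K_\ell$ be $\hat K_\ell$ with $g$ in place of $\hat g$. For $\ell\ge1$ and $z\in B\in\Pi_\ell$,

$$
\|(\hat K_\ell-\tilde K_\ell)F(x^r)\|\le L_F\Big\{\|(\hat g-g)(z)\|+\frac1{k_B}\sum_{Z_j\in B}\|(\hat g-g)(Z_j)\|\Big\}.
$$

The same bound holds without the sum if $k_B=0$ or $\ell=0$. By Jensen's inequality and overlap, the expected squared $L^2(P^r)$ norm is at most $4\kappa L_F^2e_g^2$. For $\ell=0$, we also have $\|\tilde K_0F-KF\|_r^2\le L_F^2r_{\rm im}^2$, which finishes that case.

For $\ell\ge1$ and $z\in B$, put $\bar KF(x^r)=\int F(x^r,g(z)+e)\,\nu_B(de)$. Coupling $\nu_z$ with $\nu_B$ gives $\|\bar KF-KF\|_r^2\le L_F^2w_\ell^2$.

Write $r_B^2=\mathbb E^o[\|\varepsilon\|^2\mid Z\in B]$. Given $k_B=k\ge1$, the donor residuals in $B$ are i.i.d. with law $\nu_B$. Thus, at each $x^r$ with $z\in B$,

$$
\mathbb E\big[\|\tilde K_\ell F(x^r)-\bar KF(x^r)\|^2\mid k_B=k\big]\le L_F^2r_B^2/k .
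$$

For $k=0$ the bound is $L_F^2r_B^2$. Both are at most $2L_F^2r_B^2/(k+1)$. Since $k_B$ is binomial with at least $n^o/2$ trials, $\mathbb E(k_B+1)^{-1}\le2/\{n^oP^o(B)\}$. Integrating over $x^r$ gives $4L_F^2q_\ell/n^o$. The triangle inequality combines the three errors. ∎

### Proof of Proposition 2

Put $\hat\Psi=\hat K_\ell\Phi$ and $\zeta=\mathbb E\|\hat\Psi-\Psi\|_r^2$. Proposition 1 gives $\zeta\le CL_\Phi^2(\iota_\ell+e_g^2)$.

Conditionally on the OS, apply Lemma 1 to arm $a$. Use covariate $(X^r,A)$, feature $1\{A=a\}\hat\Psi(X^r)$ and response $1\{A=a\}\{Y-\hat K_\ell\hat\mu_a^o(X^r)\}$. The regression function is $1\{A=a\}h_a$, where $h_a=K\mu_a^r-\hat K_\ell\hat\mu_a^o$. The prediction at $(x^r,a)$ is $\hat h_a(x^r)$. We bound the three quantities in the lemma, taking expectations over the OS as well.

First, for any $D$-dimensional subspace $E$ of the feature space,

$$
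\operatorname{tr}H\le D+\sum_{i>D}\operatorname{eig}_i(G)\le D+\sum_{i\le n+1}\operatorname{dist}^2(\hat\Psi(X_i^r),E).
$$

Choosing a leading eigenspace of $\mathbb E^r[\Psi\otimes\Psi]$ gives $\mathbb E\operatorname{tr}H\le\mathfrak d_n+4n\zeta$.

Second, $H\preceq G$ and $H_{ii}\le1$ imply $H_{ii}^2\le2\eta H_{ii}+2\|(\hat\Psi-\Psi)(X_i^r)\|^2$. Hence

$$
\mathbb E\sum_iH_{ii}^2\le2\eta\,\mathfrak d_n+C(1+\eta)n\zeta .
$$

Third, $\|(I-H)\mathbf h\|^2\le\mathbf h^\top(I-H)\mathbf h$. The right side is the minimum of the ridge objective with responses $\mathbf h$ and penalty $\|\beta\|^2$. Evaluating that objective at $\beta_a$ gives

$$
\frac{\mathbb E\|(I-H)\mathbf h\|^2}{n+1}\le\mathbb E\|h_a-\hat K_\ell f_a\|_r^2+\frac{\|\beta_a\|^2}n .
$$

Here

$$
h_a-\hat K_\ell f_a=K(\mu_a^o-\hat\mu_a^o)+K(\delta_a-f_a)+(K-\hat K_\ell)(\hat\mu_a^o+f_a).
$$

The first term has expected squared norm at most $e_\mu^2$ by Jensen's inequality. Proposition 1 bounds the last.

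Evaluate the errors from Lemma 1 at $(x^r,a)$, and call them $\mathsf b_a$ and $\mathsf v_a$. Passing to $\|\cdot\|_r^2$ costs at most $1/\inf_x\pi_a(x)$. Given the OS and the design, $\mathsf v_1$ and $\mathsf v_{-1}$ are centered and involve disjoint sets of outcomes. Consequently

$$
\mathbb E\|\hat\tau_\Phi-\tau^r\|_r^2\le\sum_a\mathbb E\|\mathsf v_a\|_r^2+2\sum_a\mathbb E\|\mathsf b_a\|_r^2 .
$$

The first sum is at most $\sigma_\tau^2(\mathfrak d_n/n+4\zeta)$. Lemma 1 with $\alpha=1$ bounds the second and proves the claim. ∎

### Proof of Theorem 2

**Step 1: Aggregation.** We use Theorem A of Lecué and Rigollet (2014) for squared loss. Suppose the response and finitely many fixed functions $f_j$ are bounded by $b$, and let $p_j$ be prior weights. With tuning depending only on $b$, the Q-aggregate from $k$ i.i.d. observations satisfies

$$
\|\hat f-h\|^2\le\min_j\Big\{\|f_j-h\|^2+\frac{C_b\log(1/p_j)}k\Big\}+\frac{C_b\log(1/\gamma)}k
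$$

with probability at least $1-\gamma$, where $h$ is the regression function.

Apply this conditionally on the OS and the first half of the trial, with $b=2/\rho$ and $h=\tau^r$. Let $\Xi$ be the displayed minimum. Clipping does not increase risk because $|\tau^r|\le2$. This proves the deviation inequality and (b). Integrating the tail gives $\mathbb E\Delta_2^2(\hat\tau_{\rm RS},\tau^r)\le\mathbb E\,\Xi+C/n$. Since $\mathfrak c_n\ge1/n$, it remains to bound $\mathbb E\,\Xi$.

**Step 2: The trial-only branch.** Let $\epsilon$ be the approximation radius of $\mathcal E_{\mathcal D}$. Some $E\in\mathcal E_{\mathcal D}$ lies within $L^2(P^r)$ distance $\Delta_2(\mathcal D,\tau^r)+\epsilon$ of $\tau^r$. Apply (7) and Young's inequality, each with $\alpha/3$. Adding the prior penalty $C\log(3|\mathcal E_{\mathcal D}|)/n$ gives the first branch of (6).

**Step 3: The borrowing branch.** Put $\delta=\delta_1-\delta_{-1}$, $\mu=\mu_1^o-\mu_{-1}^o$ and $\hat\mu=\hat\mu_1^o-\hat\mu_{-1}^o$. Now let $\epsilon$ be the approximation radius of $\mathcal E_{\mathcal S}$. Choose $E\in\mathcal E_{\mathcal S}$ and $f\in E$ with $\|\delta-f\|_\infty\le\epsilon$.

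The response $\psi-\hat o_\ell$ is bounded by $2/\rho+2$. Its regression function $\tau^r-\hat o_\ell$ is bounded by $4$, and

$$
\tau^r-\hat o_\ell-\hat K_\ell f=K(\mu-\hat\mu)+(K-\hat K_\ell)(\hat\mu+\delta)+\hat K_\ell(\delta-f).
$$

The first term has expected squared norm at most $2e_\mu^2$. Proposition 1 applies to the second because $\hat\mu+\delta$ is $4L$-Lipschitz. The third is bounded pointwise by $\epsilon$, since $\hat K_\ell$ is an average.

Also $\dim\hat K_\ell E\le\dim E$, and the prior penalty is at most $C\{1+\log|\mathcal E_{\mathcal S}|+\log(\ell+1)\}/n$. Applying (7) conditionally on the OS therefore gives

$$
\mathbb E\,\Xi\le C\Big\{e_\mu^2+L^2(\iota_\ell+e_g^2)+\mathfrak c_n(\mathcal S)+\frac{\log(\ell+1)}n\Big\}.
$$

Minimize over $\ell$. ∎

### Proof of Corollary 1

Taking $\ell=0$ in (4) gives the first claim. If $\varepsilon\perp Z$, then $w_1=0$ and $q_1=r_{\rm im}^2$, which gives the last.

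Each $q_\ell$ is finite, so convergence of $\mathfrak I$ follows once $w_\ell\to0$. The map $z\mapsto\nu_z$ is measurable and $P^o$-square-integrable into the separable 1-Wasserstein space. It can therefore be approximated in mean square by finitely valued maps. Since the partitions generate the Borel sets, it can also be approximated by a map $\nu'$ that is constant on the cells of some $\Pi_k$.

For $\ell\ge k$ and $B\in\Pi_\ell$, convexity gives $W_1^2(\nu_B,\nu'_B)\le\mathbb E^o[W_1^2(\nu_Z,\nu'_Z)\mid Z\in B]$. Hence $w_\ell^2\le4\kappa\,\mathbb E^oW_1^2(\nu_Z,\nu'_Z)$, which can be made arbitrarily small. ∎

### Proof of Theorem 3

For the upper bound, use $\hat K_\ell\mu_1^o$ with $\hat g=0$. Apply Proposition 1 with $q_\ell=J_\ell r_{\rm im}^2$ and choose the best $\ell$.

For the lower bound, let $\ell$ be the least index with $r^2J_\ell/n^o\ge\omega_\ell^2$, and write $J=J_\ell$. If $\ell>1$, minimality gives $r^2J/(2n^o)<\omega_{\ell-1}^2\le r^2$. Thus $J\le2n^o$ in all cases. Set $t^2=J/(128n^o)\le1/64$.

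For $\vartheta\in\{-1,1\}^J$, let $p_\vartheta(z)=\frac12+t\vartheta_B$ on $B\in\Pi_\ell$. Given $Z=z$, let $V$ equal each of $\pm r$ with probability $p_\vartheta(z)/2$, and $0$ otherwise. In both sources, let $A$ be an independent fair coin and $Y(a)=\mu_a^o(V)$. Then $\mathbb E[V\mid Z]=0$, $r_{\rm im}\le r$ and $\tau^r=Lr\,p_\vartheta$.

Two such residual laws with parameters $p,p'$ have $W_1$ distance $r|p-p'|$. Hence $w_k=0$ for $k\ge\ell$, while $w_k^2\le r^2t^2\le\omega_{\ell-1}^2\le\omega_k^2$ for $k<\ell$. All these laws belong to the model.

Even if $V$ is revealed in the trial, changing one sign changes the data law by Kullback–Leibler divergence at most

$$
\frac{2n^o}J\cdot\frac{4t^2}{1/4-t^2}<\frac12 .
$$

By Pinsker's inequality, every test of that sign has average error at least $1/4$. Test it using the sign of the cell average of $\hat\tau-Lr/2$. An error forces loss at least $L^2r^2t^2/J$ on that cell. Summing over cells, the average risk is at least

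$$
\frac{L^2r^2t^2}4\ge\frac{L^2}{1024}\Big(\omega_\ell^2+\frac{r^2J_\ell}{n^o}\Big).\qquad∎
$$

### Proof of Theorem 4(a)

**Step 1: The feature map.** Put $W=g(Z)$ and $M=\Lambda^{1/8}$. For $j\ge1$, let $s_j=M2^js_0$. Let $J\ge0$ be the largest index with $s_J\le1$. Write $T_j=ns_j^{d+2}$ and $\Lambda_j=\log(eT_j)$. Since $\Lambda_j\le C\Lambda\log(eM2^j)$, for every real $k\in[0,d]$,

$$
\sum_{j\ge1}\Lambda_j^ks_j^{-d}\le C\Lambda^ks_0^{-d}\Big(\frac{\log(eM)}M\Big)^d\le C\Lambda^{k-1/9}s_0^{-d}. \tag{8}
$$

Set $t_0=s_0/\Lambda$, $t_j=s_j$ for $j\ge1$, and $c_j^2=s_j^{d+2}/M$. Define

$$
\Phi(v)=\big(c_j\varphi_{t_j}(v-\cdot)\big)_{j=0}^J\in L^2(\mathbb R^d)^{J+1}.
$$

Because $\|\nabla\varphi_t\|_2^2\le Ct^{-d-2}$, its squared Lipschitz constant is at most $C(\Lambda^{d+2}+J)\le C\log^{d+2}(en)$.

The $j$th block of $\Psi=K\Phi$ is $c_j\phi_{\Sigma_j}(W-\cdot)$, where $\Sigma_j=t_j^2I+s^2\Gamma$. All eigenvalues of $\Sigma_j$ are of order $s_j^2$. For $j=0$, this holds because either $s=s_0$, or $\Lambda=1$ and $t_0=s_0$. We may therefore take

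$$
\eta=C\sum_{j\le J}s_j^2/M\le C\Lambda^{-1/8}.
$$

**Step 2: Effective dimension.** In block $j$, retain the eigenvectors with $\theta\cdot m\le\log T_j$, and let $D_j$ be their number. Lemma 2 gives $D_j\le C\Lambda_j^ds_j^{-d}$. It bounds the discarded second moment by

$$
Cc_j^2s_j^{-d}\Lambda_j^{d-1}/T_j\le C\Lambda_j^{d-1}/(ns_j^d).
$$

Use the direct sum of these subspaces in the variational characterization of $\sum_{i>D}\lambda_i$. By (8),

$$
\mathfrak d_n\le D_0+C\Lambda^{d-1/9}s_0^{-d}\le Cn\mathfrak r_n .
$$

If $s=s_0$, then $\Sigma_0\succeq s^2\Gamma$, so the parameters of block $0$ satisfy $\theta_j\ge\operatorname{arcosh}(1/R_j^2)$. Lemma 2 then gives

$$
\sigma_\tau^2\,\mathfrak d_n/n\le\mathfrak r_n^*+C\Lambda^{-1/9}\mathfrak r_n. \tag{9}
$$

**Step 3: A comparator for the shift.** Fix $\delta=\delta_a$. If $J=0$, let $u_0=\delta$. Otherwise let

$$
u_0=\delta-\delta*\varphi_{s_1},\qquad u_j=\delta-\delta*\varphi_{\sqrt3s_j}\quad(1\le j<J),\qquad u_J=\delta .
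$$

Telescoping gives $\delta=u_0+\sum_{j=1}^Ju_j*\varphi_{s_j}$. Moreover, $\|u_j\|_\infty\le Cs_{j+1}\le CMs_j$. For $j<J$ this follows from Lipschitz continuity, and for $j=J$ from $|\delta|\le2$ and $s_{J+1}>1$.

For a large constant $C_0$, put $\bar u_j=u_j1\{\|v\|\le C_0\sqrt{\Lambda_j}\}$. Then $\|\bar u_j\|_2^2\le CM^2s_j^2\Lambda_j^{d/2}$.

Fix a real radial Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. With $\chi_t=t^{-d}\chi(\cdot/t)$, define

$$
f=\bar u_0*\chi_{t_0}+\sum_{j=1}^J\bar u_j*\varphi_{s_j}.
$$

Then $f=\langle\beta,\Phi\rangle$, where $\beta_j=\bar u_j/c_j$ for $j\ge1$ and

$$
\widehat{\beta_0}(\xi)=c_0^{-1}\,\widehat{\bar u_0}(\xi)\,\hat\chi(t_0\xi)\,e^{t_0^2\|\xi\|^2/2}.
$$

The product of the last two factors is at most $e^2$. Plancherel's identity and (8) yield

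$$
\|\beta\|^2\le CM^3\sum_{j\le J}\Lambda_j^{d/2}s_j^{-d}\le C\Lambda^{3/8+d/2}s_0^{-d}\le C\Lambda^{-1/8}n\mathfrak r_n. \tag{10}
$$

Differentiating the convolution kernels gives $\operatorname{Lip}(f)\le C\sum_{j\le J}s_{j+1}/t_j\le C(M\Lambda+J)$. Thus $L_\Phi^2=C\log^{d+2}(en)$ is admissible in Proposition 2.

**Step 4: Approximation error.** Let $\xi_0$ be an independent standard normal vector. For $0\le t\le1$, the vector $V+t\xi_0$ is centered Gaussian with bounded covariance. For large $C_0$, its norm exceeds $C_0\sqrt{\Lambda_j}$ with probability at most $C/T_j$. By Jensen's inequality, replacing $u_j$ by $\bar u_j$ changes its contribution to $K\delta$ by a function whose squared norm is at most

$$
CM^2s_j^2/T_j=CM^2/(ns_j^d).
$$

The square roots of these bounds sum geometrically.

The density of $W$ is bounded, and the Fourier transform of $\bar u_0-\bar u_0*\chi_{t_0}$ vanishes for $\|\xi\|\le1/t_0$. When $s=s_0$, Plancherel's identity therefore gives

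$$
\|K(\bar u_0-\bar u_0*\chi_{t_0})\|_r^2\le Ce^{-c\Lambda^2}\|\bar u_0\|_2^2\le CM^2s_0^2/T .
$$

When $s<s_0$, the same bound holds because $T=\Lambda=1$ and convolution with a probability measure contracts $L^2(\mathbb R^d)$. Altogether,

$$
\|K(\delta-f)\|_r^2\le CM^2/(ns_0^d)\le C\Lambda^{-1/8}\mathfrak r_n. \tag{11}
$$

Finally, $\iota_1=s^2\operatorname{tr}\Gamma/n^o$. Substitute the bounds on $\eta$, $L_\Phi$ and $\mathfrak d_n$, together with (10) and (11), into Proposition 2. This gives the first assertion, and (9) gives the second. ∎

### Proof of Theorem 4(b)

In Steps 1–3, suppose $T\ge T_0$ for a large constant $T_0>1$, so that $s=s_0$. Write $\mathcal A=\mathcal A_{s^2\Gamma}$ and $b=s/\Lambda$.

**Step 1: A Lipschitz family.** Tile $\mathbb R^d$ by cubes $Q_i$ of side $b$, and put $F_i(v)=L\operatorname{dist}(v,Q_i^c)$. Then $\int F_i=c_dLb^{d+1}$ for a constant $c_d>0$. Each $F_i$ vanishes on the boundary of its cube. Thus every sum $\sum_i\vartheta_iF_i$ with $|\vartheta_i|\le1$ is $L$-Lipschitz and bounded by $Lb$.

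**Step 2: Its spectrum after smoothing.** Set $x=\log T-(d+3)\log\Lambda$, which is positive for large $T_0$. Let $E\subset L^2(P_W)$ be spanned by the eigenfunctions of $\mathcal A\mathcal A^*$ with $\theta\cdot m\le x$. Take a unit vector $h\in E$, and let

$$
u=\mathcal A^*h=(hp_W)*\phi_{s^2\Gamma},
$$

where $p_W$ is the density of $W$. Lemma 2 gives $\|u\|_2^2\ge ce^{-x}\ge c/T$. Also $\|hp_W\|_2^2\le\|p_W\|_\infty$.

For $y\ge0$, we have $ye^{-y}\le\Lambda(e^{-y}+e^{-\Lambda})$. Apply this with $y=s^2\xi^\top\Gamma\xi$ in Plancherel's identity to obtain

$$
\|\nabla u\|_2^2\le C\Lambda s^{-2}(\|u\|_2^2+1/T)\le C\Lambda s^{-2}\|u\|_2^2 .
$$

Let $\bar u_i=\int uF_i/\int F_i$. The Poincaré inequality on each cube, centered at this weighted mean, gives

$$
\|u\|_2^2\le2b^d\sum_i\bar u_i^2+Cb^2\|\nabla u\|_2^2\le2b^d\sum_i\bar u_i^2+\frac C\Lambda\|u\|_2^2 .
$$

For large $T_0$, the last term can be absorbed on the left. It follows that

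$$
\sum_i\langle h,\mathcal AF_i\rangle_{L^2(P_W)}^2=\sum_i\Big(\int uF_i\Big)^2\ge cb^{d+2}e^{-x}=c\Lambda/n .
$$

Since $E$ is finite dimensional, the series converges uniformly over its unit sphere. We may thus retain finitely many cubes, at the cost of halving $c$.

Let $G$ be the Gram matrix of the corresponding functions $\mathcal AF_i$. Its nonzero eigenvalues are those of $\sum_i\mathcal AF_i\otimes\mathcal AF_i$. By the min–max principle and Lemma 2, at least

$$
\dim E\ge\frac{x^d}{d!\prod_j\operatorname{arcosh}(1/R_j^2)} \tag{12}
$$

of these eigenvalues are at least $c\Lambda/n$.

**Step 3: Bayes risk.** Let $\delta_a=\sum_i\vartheta_{a,i}F_i$. Give the coefficients independent priors with density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$, whose Fisher information $I_0$ is finite. Let all OS outcomes be zero, so that the OS carries no information on $\vartheta$.

In the trial, let $Y(a)\in\{-\sigma_a,\sigma_a\}$ have conditional mean $\delta_a(V)$ given $X$, and assign treatment independently. For large $T_0$ we have $Lb<\sigma_a/2$, and these laws belong to $\mathcal P_s$. Given $X^r$ and $A=a$, the outcome is still two-valued, with mean $\mathcal A\delta_a(W)$. The Fisher information of the trial is therefore block diagonal over arms. Its $a$th block is at most $n\pi_aG/(\sigma_a^2-L^2b^2)$ in the positive semidefinite order.

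We use the matrix inequality of Van Trees (1968). For a regular finite-dimensional model and a smooth prior that vanishes on the boundary of a box and has finite information $\mathcal I_{\rm prior}$, every estimator satisfies

$$
\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\succeq\{\mathbb E\,\mathcal I(\vartheta)+\mathcal I_{\rm prior}\}^{-1}.
$$

Our model is regular because its outcome probabilities are affine in $\vartheta$ and bounded away from zero.

The target $\tau^r$ is linear in $\vartheta$, so its Bayes estimator substitutes the posterior mean of $\vartheta$. The loss is a positive semidefinite quadratic form with both diagonal blocks equal to $G$. The Bayes risk is consequently at least

$$
\sum_a\operatorname{tr}\Big[G\Big(\frac{n\pi_aG}{\sigma_a^2-L^2b^2}+I_0I\Big)^{-1}\Big]\ge\frac{\sigma_\tau^2}n\Big(1-\frac C\Lambda\Big)\dim E\ge\Big(1-\frac{C\log\Lambda}\Lambda\Big)\mathfrak r_n^*,
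$$

where we used (12). Since $\mathfrak r_n^*\asymp\mathfrak r_n$ for $T\ge T_0$, both assertions follow in this range.

**Step 4: Small imputation noise.** Suppose $T<T_0$ and $n\ge T_0$. Let $s'=(T_0/n)^{1/(d+2)}\in(s,1]$. Take the prior constructed for $s'$, and replace each shift by $\delta_a*\phi_{(s'^2-s^2)\Gamma}$. This preserves its Lipschitz and supremum bounds.

At noise level $s$, the resulting two-valued outcomes give exactly the same observed trial law and the same CATE as the original construction at $s'$. The OS remains uninformative. The Bayes risk is therefore at least $c/(ns'^d)\asymp n^{-2/(d+2)}\asymp\mathfrak r_n$. The second assertion holds in this range after enlarging $C$, because $\Lambda$ is bounded and $\mathfrak r_n^*\le C\mathfrak r_n$. ∎
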